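\documentclass[12pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
\textbf{\Large A short proof of the approximate validity of permutation
p-values in causal panel data models}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Heiniger (2024) states a finite sample size bound for a permutation
test based on matrix completion residuals. We replace its proof, which uses
uniform empirical process inequalities, by Chebyshev's inequality at two fixed
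points. For iid shocks this gives the stated bound for every treatment pattern,
with better exponents. For strongly mixing shocks the stated bound is false in
general. We prove a corrected bound for every treatment pattern and, for
treatment windows of bounded length, determine the panel shapes for which the
stated bound holds. Examples show why each change to the statement is needed.

\medskip
\noindent\textit{Permutation inference; Panel data; Matrix completion; Strong mixing}
\end{abstract}

\section{Introduction}

Policy evaluations with panel data often impute the untreated outcomes of a few
treated observations, for example by matrix completion (Athey et al., 2021).
Chernozhukov et al.\ (2021) test the absence of an effect by permuting the
residuals of such a fit. They bound the size error when one unit is treated at
the end of the sample. Theorem~1 of Heiniger (2024) states the bound for an
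arbitrary set of treated observations. Both proofs control the permutation
distribution uniformly over the real line, and they need three tools:

1) A general lemma that turns uniform control and small estimation errors into a
size bound (Lemma~H.1 of Chernozhukov et al., 2021).

2) For iid shocks, a decomposition into blocks followed by the
Dvoretzky--Kiefer--Wolfowitz inequality.

3) For dependent shocks, a maximal inequality for the empirical process of a
strongly mixing sequence (Rio, 2017, Proposition~7.1).

The main contribution of this note is a proof that needs none of them. By
monotonicity, the decision of the test can be bracketed using the permutation
distribution at two deterministic points. At a single point a second moment is
enough, and a second moment involves only two permutations at a time. Two random
permutations usually send the treated observations to unrelated places. The
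whole argument, for both permutation schemes, occupies
Appendices~\ref{app:notation} and~\ref{app:main} and uses only the inequalities
of Markov and Chebyshev. It combines the two-permutation criterion of Hoeffding
(1952) with the fixed-quantile reasoning used for split conformal prediction by
Oliveira et al.\ (2024); see also Zhai et al.\ (2026).

The theorem cannot be proved word for word, because it is false as printed. In
the iid case it suffices to state the hypotheses as the original proof uses
them, and we then obtain the full conclusion. In the mixing case the conclusion
itself fails when there are too many units, or when a unit is treated at both
ends of the sample. Here the short proof gives a corrected rate for treatment
windows of bounded length. Two separate supplements go beyond what the original
argument establishes. One covers scattered treatment periods, and the other gives
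the optimal rate for bounded windows.

Section~\ref{sec:setting} describes the test and Section~\ref{sec:theory} states
the results. Section~\ref{sec:examples} gives the counterexamples, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:background} credits
earlier work in more detail, and Appendix~\ref{app:proofs} contains the proofs.

\section{Permutation inference in causal panel data models}\label{sec:setting}

There are $N$ units and $T\ge2$ periods. The cells $(i,t)$ are divided into a
treated set $\Mc$ and a control set $\Oc$, both non-empty, and $m=|\Mc|$. The
untreated outcomes are $Y(0)=Y^0+U$, where $Y^0$ is the systematic part and $U$
is the matrix of shocks. If the assignment or the model parameters are random,
all assumptions and conclusions are conditional on them.

Under the null hypothesis of no effect, the observed matrix is $Y=Y(0)$. An
estimator $\hat Y^0$ has residuals $\hat U=Y-\hat Y^0$ and error
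\[
\Xi=\hat U-U=Y^0-\hat Y^0 .
\]
In Heiniger (2024), $\hat Y^0$ is a matrix completion estimator with penalized
covariates. It enters the theorem only through bounds on $\Xi$, so we leave it
unspecified.

\begin{definition}[Test statistic]
For an $N\times T$ matrix $V$, let $S(V)=m^{-1}\sum_{(i,t)\in\Mc}|V_{it}|$.
\end{definition}

\begin{definition}[Permutations]
The iid permutations are all bijections of the $NT$ cells. A moving block
permutation shifts each row cyclically, $t\mapsto t+s \pmod T$ with $0\le s<T$.
One may take all $T$ common shifts or all $T^N$ combinations of unit-specific
shifts. We write $\Pi$ for the set in use and $V_\pi=[V_{\pi(i,t)}]_{i,t}$.
\end{definition}

\begin{definition}[p-value]
Let $\hat F(x)=|\Pi|^{-1}\sum_{\pi\in\Pi}\one\{S(\hat U_\pi)<x\}$ and
$\hat p=1-\hat F(S(\hat U))$.
\end{definition}

\section{Theoretical properties}\label{sec:theory}

For $k\ge1$, the strong mixing coefficient $a_i(k)$ of unit $i$ is the supremum
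of $|P[B\cap B']-P[B]P[B']|$ over all $t_0$ and all events
$B\in\sigma(U_{it}:t\le t_0)$ and $B'\in\sigma(U_{it}:t\ge t_0+k)$. We set
$a_i(k)=1$ for $k\le0$.

\begin{assumption}[Shocks]\label{as:shock}
The rows of $U$ are mutually independent, and one of the following holds.
\begin{enumerate}
\item All $U_{it}$ are iid, and $\Pi$ consists of the iid permutations.
\item Each row is strictly stationary with $\sum_{k\ge1}a_i(k)\le M$, and $\Pi$
consists of the moving block permutations.
\end{enumerate}
\end{assumption}

\begin{assumption}[Density]\label{as:density}
$S(U)$ has a density bounded by $D$.
\end{assumption}

\begin{assumption}[Estimation error]\label{as:error}
On an event $\Ec$ of probability at least $1-\gamma$,
\[
S(\Xi)\le\delta
\qquad\text{and}\qquad
|\Pi|^{-1}\sum_{\pi\in\Pi}S(\Xi_\pi)^2\le\delta^2 .
\]
\end{assumption}

These conditions are implied by those used in the original proof, whose printed
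hypotheses are looser in two respects.

First, they ask only for pairwise independent rows and, in the iid case, do not
mention a common law across units. The proof treats all cells as iid in the first
case and the rows as jointly stationary and mixing in the second. We read
independence as mutual independence.

Second, Heiniger's Assumption~4 bounds the mean squared error of the panel by
$\delta^2$ and bounds $|\Xi_{it}|$ by $\delta$ on $\Oc$. The proof applies the
pointwise bound on $\Mc$. With the pointwise bound on both sets,
Assumption~\ref{as:error} is immediate. Less is sufficient. By Jensen's
inequality, its second part follows for iid permutations from the mean squared
error bound alone. For moving block permutations it follows if each treated unit
has mean squared error at most $\delta^2$.

The conclusion of Heiniger's Theorem~1 is
\begin{equation}\label{eq:original}
|P[\hat p\le\alpha]-\alpha|\le C\big(\tilde\delta+\delta+\sqrt\delta+\gamma\big),
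\qquad \tilde\delta=(m/|\Oc|)^{1/4}\log(NT).
\end{equation}
The constant $C$ may depend on $m$, and implicitly on $D$ and $M$, but not on $N$
or $T$.

For a treated unit $i$, let $A_i$ be its set of treated periods and call
$[\min A_i,\max A_i]$ its window. With maxima over treated units, put
\[
\ell=\max_i\,(\max A_i-\min A_i),\qquad
\theta=\min\Big\{1,\ \frac{4m^2(1+M)}{T}+\max_i a_i(T-\ell)\Big\}.
\]

\begin{theorem}[Approximate validity of the p-value]\label{th:main}
Let Assumptions~\ref{as:shock}--\ref{as:error} and the null hypothesis hold. For
every treated set $\Mc$ and every $\alpha\in(0,1)$,
\begin{equation}\label{eq:main}
|P[\hat p\le\alpha]-\alpha|\le 3\kappa^{1/3}+2(D\delta)^{2/3}+D\delta+\gamma ,
\end{equation}
where one may take
\begin{enumerate}
\item[(a)] $\kappa=m^2/(NT)$ under Assumption~\ref{as:shock}.1;
\item[(b)] $\kappa=m(4\ell+2M+1)/T$ under Assumption~\ref{as:shock}.2;
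\item[(c)] $\kappa=17\,m\,\theta\log_2^2(8/\theta)$, also under
Assumption~\ref{as:shock}.2.
\end{enumerate}
\end{theorem}

Part (a) implies \eqref{eq:original} for all $N$, $T$ and $\Mc$, because
$\delta^{2/3}\le\delta+\sqrt\delta$ and $(NT)^{-1/3}\le\tilde\delta/\log2$.

In the mixing case, the estimate claimed in Heiniger's Lemma~B.2 does not involve
$N$ and leads to the rate $T^{-1/4}\sqrt{\log T}$. Part (b) gives $T^{-1/3}$ for
bounded $m$ and $\ell$. This includes every fixed treated set and the design of
Chernozhukov et al.\ (2021).

Part (c) allows the windows to grow. Since $a_i$ is non-increasing,
$a_i(k)\le M/k$, so for fixed $m$ and $M$ we have $\kappa\to0$ whenever
$T-\ell\to\infty$. If $T-\ell$ is at least a fixed fraction of $T$, the rate is
$T^{-1/3}(\log T)^{2/3}$, however the treated cells are arranged.

For bounded windows the rate can be improved to the optimal one.

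\begin{proposition}[Optimal rate for bounded windows]\label{pr:sharp}
In Theorem~\ref{th:main}(b), the term $3\kappa^{1/3}$ may be replaced by
$c\,T^{-1/2}$, where $c$ depends only on $m$, $\ell$ and $M$.
\end{proposition}

If $N\le KT\log^4T$, then $T^{-1/2}\le K^{1/4}\tilde\delta$. So for bounded
windows, \eqref{eq:original} holds as printed whenever $N=O(T\log^4T)$.
Example~\ref{ex:rate} shows that beyond this range no constant depending only on
$m$, $\ell$, $M$ and $D$ works.

\section{Illustration}\label{sec:examples}

The following examples account for each difference between
Theorem~\ref{th:main} and the printed statement. All shocks carry independent
fair signs and hence have mean zero. Except in Example~\ref{ex:error}, the
estimator is exact, so $\delta=\gamma=0$.

\begin{example}[Where the error must be small]\label{ex:error}
Treat one cell and let the shocks be iid uniform on $[-1,1]$. Let $\hat Y^0$
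equal $Y^0$ on $\Oc$ and $Y$ on $\Mc$. This estimator is mean-unbiased and has
mean squared error at most $1/(NT)$. Yet $S(\hat U)=0$ and $\hat p=1$. A bound on
$\Mc$ is therefore needed.

Now let the error be $\pm3$, with random signs, in the untreated periods of the
treated unit, and zero elsewhere. The mean squared error is at most $9/N$, but
moving block permutations give $\hat p=1$. For these permutations one cannot
simply replace $\Oc$ by $\Mc$ in Heiniger's Assumption~4.
\end{example}

\begin{example}[Common law and mutual independence]
Treat one cell. Let the $|U_{it}|$ be independent, uniform on $[2,3]$ for the
treated unit and on $[0,1]$ for the others. Every row is iid, but iid
permutations give $\hat p\le1/N$.

Next let $\Mc=\{(1,T),(2,T),(3,T)\}$. Let all $|U_{it}|$ be iid uniform on
$[0,1]$, except that $|U_{3T}|=|U_{1T}|+|U_{2T}| \bmod 1$. Each row is iid and
the rows are pairwise independent. As $T\to\infty$, $\hat F$ tends to the
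distribution function of the mean of three independent uniforms, whose
$1/6$-quantile is $1/3$. But $P[S(U)\le1/3]=1/8$. At $\alpha=5/6$ the rejection
probability thus tends to $7/8$.
\end{example}

\begin{example}[Treatment at both ends]
Let $\Mc=\{(1,1),(1,T)\}$ with $T\ge3$, and let $|U_{1t}|=1+\zeta_t-\zeta_{t-1}$
with $\zeta_t$ iid uniform on $[0,1]$. This row is stationary and
one-dependent. Every non-zero shift sends the treated periods to adjacent ones,
where the sum telescopes and $2S(U_\pi)\le3$. In contrast, $2S(U)$ is a sum of
four independent uniforms, which exceeds $3$ with probability $1/24$. Hence
$P[\hat p\le1/T]\ge1/24$ for all $N$ and $T$. So \eqref{eq:original} fails, and
a valid bound must depend on the treatment pattern. Here $T-\ell=1$.
\end{example}

\begin{example}[Many units]\label{ex:rate}
Let $\Mc=\{(1,T)\}$ and use moving block permutations. Then $\hat p\ge1/T$. With
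$T=10$ a test at level $0.05$ never rejects, although $\tilde\delta\to0$ as
$N\to\infty$.

For a sharper example, let $L=\lfloor\sqrt T\rfloor$ and
\[
|U_{1t}|=\zeta_t+\sum_{j=1}^{L}j\,\xi_{t+1-j},
\]
where the $\zeta_t$ are uniform on $[0,1]$, the $\xi_t$ are Bernoulli$(1/T)$, and
all are independent. Then $D=1$, and $a_1(k)=0$ for $k\ge L$. Setting the past
$\xi_t$ to zero makes the future independent of the past and changes it with
probability at most $L/T$. Thus $a_1(k)\le2L/T$ for $k\ge1$, and we may take
$M=2$.

Consider the event that exactly one of $\xi_{2-L},\dots,\xi_T$ equals one and
that its index exceeds $T-L$. It has probability
$(L/T)(1-1/T)^{T+L-2}\ge e^{-2}L/T$. On this event $|U_{1T}|$ is the largest
value in its row, so $\hat p=1/T$. At $\alpha=1/T$ the size error is therefore at
least of order $T^{-1/2}$. On the other hand, $\tilde\delta=o(T^{-1/2})$ when
$N/(T\log^4T)\to\infty$.
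\end{example}

\section{Conclusion}\label{sec:conclusion}

The size of the permutation test is controlled by how close two permuted
statistics are to two independent copies of the true one. For iid shocks, this
reduces the original bound to the probability that two random sets meet. For
mixing shocks it gives a bound in $T$ that must depend on the treatment pattern.
The optimal rate for bounded windows is $T^{-1/2}$. We have not determined the
optimal rate for windows that grow with $T$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Athey, S., Bayati, M., Doudchenko, N., Imbens, G. and Khosravi, K. (2021).
Matrix completion methods for causal panel data models.
\emph{J. Amer. Statist. Assoc.} 116, 1716--1730.
\item Barber, R. F. and Pananjady, A. (2026). Predictive inference for time
series: why is split conformal effective despite temporal dependence?
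\emph{Algorithmic Learning Theory}, PMLR 313. arXiv:2510.02471.
\item Bradley, R. C. (2005). Basic properties of strong mixing conditions. A
survey and some open questions. \emph{Probab. Surveys} 2, 107--144.
\item Chernozhukov, V., W\"uthrich, K. and Zhu, Y. (2021). An exact and robust
conformal inference method for counterfactual and synthetic controls.
\emph{J. Amer. Statist. Assoc.} 116, 1849--1864.
\item Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust
permutation tests. \emph{Ann. Statist.} 41, 484--507.
\item Heiniger, S. (2024). Data-driven model selection within the matrix
completion method for causal panel data models. arXiv:2402.01069.
\item Hoeffding, W. (1952). The large-sample power of tests based on permutations
of observations. \emph{Ann. Math. Statist.} 23, 169--192.
\item Oliveira, R. I., Orenstein, P., Ramos, T. and Romano, J. V. (2024). Split
conformal prediction and non-exchangeable data.
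\emph{J. Mach. Learn. Res.} 25(225), 1--38.
\item Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random
Processes}. Springer.
\item Xu, C. and Xie, Y. (2023). Conformal prediction for time series.
\emph{IEEE Trans. Pattern Anal. Mach. Intell.} 45. arXiv:2010.09107.
\item Zhai, P. S., Cheng, M. and Wu, W. B. (2026). Conformal coverage of time
series: validity and inference. arXiv:2609.33868.
\end{list}

\appendix
\numberwithin{equation}{section}

\section{Background on size bounds for permutation and conformal inference}
\label{app:background}

The test and the form of the assumptions come from Chernozhukov et al.\ (2021).
Xu and Xie (2023) refine the uniform approach for one-step prediction. They
already obtain the term $\delta^{2/3}$ and, under strong mixing, the rate
$T^{-1/3}(\log T)^{2/3}$. We handle the estimation error by Markov's inequality,
as this literature does.

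Studying a permutation distribution through two independent permutations is due
to Hoeffding (1952); see also Chung and Romano (2013). Lemma~\ref{le:size} is a
finite sample form of that criterion which allows for estimated residuals.

For split conformal prediction, Oliveira et al.\ (2024) derive coverage from
concentration at single thresholds. Zhai et al.\ (2026, Theorem~1) obtain
cube-root and, under further conditions, square-root rates for a fixed score
under functional dependence. Barber and Pananjady (2026) obtain sharp bounds
under $\beta$-mixing by deleting a stretch of scores, a device that we use for
Proposition~\ref{pr:sharp}. These three papers do not treat residuals fitted on
the whole sample or general sets of treated cells.

Dyadic decomposition with random signs, used in Lemma~\ref{le:decouple}, is
classical and also underlies Proposition~7.1 of Rio (2017). Slicing into dyadic
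shells is standard, as is the subadditivity of mixing coefficients over
independent sequences (Bradley, 2005). We prove what we need of each.

\section{Proofs}\label{app:proofs}

\subsection{Additional notation}\label{app:notation}

Write $S_0=S(U)$, $S_\pi=S(U_\pi)$ and $F(x)=P[S_0<x]$. The function $F$ is
$D$-Lipschitz. For $G\subseteq\Pi$, let
\[
F_\Pi(x)=\frac1{|\Pi|}\sum_{\pi\in\Pi}\one\{S_\pi<x\},\qquad
Z_G(x)=\frac1{|\Pi|}\sum_{\pi\in G}\big(\one\{S_\pi<x\}-F(x)\big),
\]
so that $Z_\Pi=F_\Pi-F$.

For random vectors in $\mathbb R^2$, let $d(X,Y)=\sup_z|P[X<z]-P[Y<z]|$, with
inequalities read coordinatewise. Adding the same independent vector to $X$ and
$Y$ cannot increase $d$, as one sees by conditioning on it. Hence $d$ is
subadditive over independent summands.

Let $S',S''$ be independent copies of $S_0$, and put
\[
\rho=\frac1{|\Pi|^2}\sum_{\pi,\pi'\in\Pi}d\big((S_\pi,S_{\pi'}),(S',S'')\big).
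\]
In the expansion of $|\Pi|^2E[Z_G(x)^2]$, the pair $(\pi,\pi')$ contributes
\[
P[S_\pi<x,\,S_{\pi'}<x]-F(x)P[S_\pi<x]-F(x)P[S_{\pi'}<x]+F(x)^2 .
\]
This expression vanishes for $(S',S'')$, so it is at most three times the
corresponding distance. Therefore
\begin{equation}\label{eq:var}
E[Z_G(x)^2]\le3\rho\qquad\text{for all $G$ and $x$.}
\end{equation}

\subsection{Proof of Theorem~\ref{th:main}(a) and (b)}\label{app:main}

The first lemma reduces the theorem to the inequality $\rho\le\kappa$. The next
two prove that inequality for each set of permutations.

\begin{lemma}[Two fixed points suffice]\label{le:size}
Under Assumptions~\ref{as:density} and~\ref{as:error}, inequality
\eqref{eq:main} holds with $\rho$ in place of $\kappa$.
\end{lemma}

\begin{proof}
Fix $\varepsilon,\eta>0$, and put $r=\delta^2/\varepsilon^2$ and
$h=\varepsilon+\delta$. We have $|S(\hat U_\pi)-S_\pi|\le S(\Xi_\pi)$. On $\Ec$
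this is at most $\delta$ for the identity. By Markov's inequality, it is at most
$\varepsilon$ for all but a fraction $r$ of the permutations. Thus, on $\Ec$,
\begin{equation}\label{eq:sandwich}
F_\Pi(S_0-h)-r\ \le\ 1-\hat p\ \le\ F_\Pi(S_0+h)+r .
\end{equation}
Choose $x_\pm$ with $F(x_\pm)=1-\alpha\pm(r+\eta)$. Since $F_\Pi$ is
non-decreasing, on $\Ec$ we have
\begin{align*}
\hat p\le\alpha&\ \Longrightarrow\ S_0>x_--h\ \text{ or }\ Z_\Pi(x_-)\ge\eta,\\
\hat p>\alpha&\ \Longrightarrow\ S_0<x_++h\ \text{ or }\ Z_\Pi(x_+)\le-\eta .
\end{align*}
Chebyshev's inequality and \eqref{eq:var} give $P[\hat p\le\alpha]\le\alpha+b$
and $P[\hat p>\alpha]\le1-\alpha+b$, where
\[
b=r+\eta+Dh+3\rho/\eta^2+\gamma .
\]
If the level defining $x_-$ or $x_+$ lies outside $(0,1)$, the corresponding
bound is at least one and holds trivially. Finally, let $\eta\downarrow2\rho^{1/3}$
and $\varepsilon\downarrow(\delta^2/D)^{1/3}$.
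\end{proof}

\begin{lemma}[iid permutations]
Under Assumption~\ref{as:shock}.1, $\rho\le m^2/(NT)$.
\end{lemma}

\begin{proof}
If $\pi(\Mc)$ and $\pi'(\Mc)$ are disjoint, then $(S_\pi,S_{\pi'})$ has the law
of $(S',S'')$. By a union bound over pairs of treated cells, they meet for at
most a fraction $m^2/(NT)$ of the pairs $(\pi,\pi')$.
\end{proof}

\begin{lemma}[Moving block permutations]\label{le:block}
Under Assumption~\ref{as:shock}.2, $\rho\le m(4\ell+2M+1)/T$.
\end{lemma}

\begin{proof}
Fix a treated unit $i$. Write $A=A_i$, let $A^s$ be its image under the shift
$s$, and let $R(I)=m^{-1}\sum_{t\in I}|U_{it}|$ for a set of periods $I$. Let
$d_i(s,s')$ be the distance from $(R(A^s),R(A^{s'}))$ to a pair of independent
copies of $R(A)$. The rows are independent, so subadditivity gives
\begin{equation}\label{eq:rows}
\rho\le\sum_{i\text{ treated}}E[d_i(s,s')],
\end{equation}
where $s,s'$ are independent and uniform on $\{0,\dots,T-1\}$.

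At most $\ell$ shifts cut the window of unit $i$ at the end of the sample. If
neither $s$ nor $s'$ does, then $A^s$ and $A^{s'}$ are translates of $A$, and
both sums have the law of $R(A)$. The definition of $a_i$ then gives
$d_i(s,s')\le a_i(|\Delta|-\ell)$, where $\Delta$ is the difference between the
two images of $\min A$. Each value of $\Delta$ has probability at most $1/T$.
Hence $E[d_i(s,s')]\le\big(2\ell+(2\ell+1)+2M\big)/T$, and there are at most $m$
treated units.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}(c)}

With long windows, the sets $A^s$ and $A^{s'}$ can interlace. We therefore need
to decouple the terms of a sum. Fix an integer $J\ge1$ and let
$\psi(a)=4(J+1)^2a+2^{2-J}$.

\begin{lemma}[Decoupling a sum]\label{le:decouple}
Let $X,Y$ be random vectors in $\mathbb R^2$ such that
$|P[X\in B,Y\in B']-P[X\in B]P[Y\in B']|\le a$ for all Borel sets $B,B'$. If
$Y^*$ is a copy of $Y$ independent of $X$, then $d(X+Y,X+Y^*)\le\psi(a)$.
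\end{lemma}

\begin{proof}
Replacing $Y$ by $z-Y$, it suffices to compare $P[X<Y]$ with $P[X<Y^*]$.

Call a finite union $H=\bigcup_kB_k\times B'_k$ \emph{diagonal} if the $B_k$ are
disjoint and the $B'_k$ are disjoint. For independent fair signs $\sigma_k$,
\[
P[(X,Y)\in H]-P[(X,Y^*)\in H]
=E_\sigma\operatorname{Cov}\Big(\sum_k\sigma_k\one_{B_k}(X),\
\sum_k\sigma_k\one_{B'_k}(Y)\Big).
\]
For fixed signs, each sum is a difference of two indicators. So the right side is
at most $4a$ in absolute value.

For each coordinate $\nu\in\{1,2\}$, cut the line at the quantiles of $X_\nu$ of
orders $k/2^{J-1}$, $0<k<2^{J-1}$. This gives fewer than $2^J$ pieces: the cut
points, and open intervals of probability at most $2^{1-J}$ each. Label the
pieces from left to right by $J$-digit binary numbers.

Say that $(x_\nu,y_\nu)$ has type $j\in\{1,\dots,J\}$ if the labels first differ
in digit $j$ and $x_\nu$ has the smaller label. Say that it has type $0$ if both
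numbers lie in the same open interval. A positive type implies $x_\nu<y_\nu$, and
$x_\nu<y_\nu$ implies one of the $J+1$ types. Fixing a type in each coordinate
defines a diagonal set, indexed by the common leading digits or common intervals.

Let $H^-$ be the set where both coordinates have a positive type, and $H^+$ the
set where both have some type. Then $H^-\subseteq\{x<y\}\subseteq H^+$, and each
of $H^\pm$ is a disjoint union of at most $(J+1)^2$ diagonal sets. Replacing $Y$
by $Y^*$ thus changes their probabilities by at most $4(J+1)^2a$. By
independence, $P[(X,Y^*)\in H^+\setminus H^-]\le2\cdot2^{1-J}$. The claim
follows.
\end{proof}

Suppose that $n$ vectors in $\mathbb R^2$ are functions of successive time
intervals of row $i$, at distance at least $L$ from one another. Apply the lemma
to the last vector and the sum of the others, and use induction. It follows that
making all $n$ vectors independent moves their sum by at most
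$(n-1)\psi(a_i(L))$ in the distance $d$.

We keep the notation of Lemma~\ref{le:block}, and put $m_i=|A|$ and
\[
L=\min\{T-\ell,\ \min A^s,\ \min A^{s'},\ \operatorname{dist}(A^s,A^{s'})\}.
\]
We claim that
\begin{equation}\label{eq:cluster}
d_i(s,s')\le4m_i\,\psi(a_i(L)).
\end{equation}
This is trivial for $L=0$. For $L\ge1$, break $A$ into clusters wherever
consecutive elements differ by at least $L$.

If the shift $s$ separates consecutive elements $t\le T-s<t'$ of $A$, then
$t'-t\ge t'+s-T=\min A^s\ge L$. So each cluster is translated in one piece. The
only new gap, between the images of $\max A$ and $\min A$, is at least
$T-\ell\ge L$. The same holds for $s'$. A cluster of $A^s$ cannot interlace with
one of $A^{s'}$, because gaps inside clusters are smaller than
$L\le\operatorname{dist}(A^s,A^{s'})$. The shifted clusters, of which there are
at most $2m_i$, therefore occupy intervals at distance at least $L$ from one
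another.

Let $Q,Q'$ be independent, each distributed as $R(A)$ with its clusters made
independent. By stationarity and the preceding observation,
$(R(A^s),R(A^{s'}))$ is within $2m_i\psi(a_i(L))$ of $(Q,Q')$. Applying the
observation to each coordinate shows the same for two independent copies of
$R(A)$. This proves \eqref{eq:cluster}.

The image of each element of $A$ under a uniform shift is uniform. Union bounds
give $P[L=k]\le(2m_i+2m_i^2)/T\le4m^2/T$ for $0\le k<T-\ell$. Hence
$E[a_i(L)]\le\theta$. Since $\psi$ is affine and increasing, \eqref{eq:rows} and
\eqref{eq:cluster} yield $\rho\le4m\psi(\theta)$. With
$J=\lceil\log_2(2/\theta)\rceil$,
\[
\rho\le m\theta\big(16\log_2^2(8/\theta)+8\big)\le17\,m\,\theta\log_2^2(8/\theta).
\]
Lemma~\ref{le:size} completes the proof. \qed

\subsection{Proof of Proposition~\ref{pr:sharp}}

Here $c$ denotes constants depending only on $m$, $\ell$ and $M$. We first show
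that for every $x$, every $\eta>0$ and every $B\in\sigma(S_0)$ with
$P[B]\le\eta$,
\begin{equation}\label{eq:local}
P\big[B\cap\{|Z_\Pi(x)|\ge\eta\}\big]\le c/(\eta T).
\end{equation}
We may assume $\eta T\ge4m(3\ell+2)$, since otherwise the bound is trivial. Put
$\tau=\lceil\eta T/(8m)\rceil$. Discard the permutations that cut some unit's
window or leave it at distance less than $\tau$ from its original position. They
form a fraction at most $m(3\ell+2\tau)/T\le\eta/2$ of $\Pi$. Sort the others
into at most $2^m$ groups according to which windows move to the past and which
to the future. If $|Z_\Pi(x)|\ge\eta$, then
$B_G=\{|Z_G(x)|\ge\eta/2^{m+1}\}$ occurs for some group $G$.

In each treated row, $B$ depends only on the window, and $B_G$ only on periods at
least $\tau$ away on one side of it. Replace the latter variables by an
independent copy, one row at a time. Conditioning on the other rows shows that
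each step changes the probability of $B\cap B_G$ by at most $a_i(\tau)\le M/\tau$.
By \eqref{eq:var} and Lemma~\ref{le:block},
\[
P[B\cap B_G]\le P[B]P[B_G]+\frac{mM}\tau
\le\eta\,\frac{3\cdot4^{m+1}\rho}{\eta^2}+\frac{mM}\tau\le\frac c{\eta T}.
\]
Summing over the groups proves \eqref{eq:local}.

Take $r$ and $h$ as in Lemma~\ref{le:size}, and let $u=1-\alpha-r$ and
$\eta_j=2^jT^{-1/2}$ for $j\ge0$. The variable $F(S_0)$ is uniform. Outside an
event of probability at most $\alpha+r+Dh+\eta_0$, one of the events
\[
B_j=\{u-2\eta_j<F(S_0)+Dh\le u-\eta_j\}
\]
occurs, and $P[B_j]\le\eta_j$. If $P[B_j]>0$, let $x_j$ be the largest solution
of $F(x_j)=u-\eta_j$. On $B_j$ we have $S_0+h\le x_j$. By \eqref{eq:sandwich},
rejection on $\Ec\cap B_j$ then forces $Z_\Pi(x_j)\ge\eta_j$. So
\eqref{eq:local} gives
\[
P[\hat p\le\alpha]\le\alpha+r+Dh+\gamma+\eta_0+\sum_{j\ge0}\frac c{\eta_jT}
\le\alpha+r+Dh+\gamma+c\,T^{-1/2}.
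\]

For the other direction, take $u=1-\alpha+r$ and
$B_j=\{u+\eta_j\le F(S_0)-Dh<u+2\eta_j\}$. If $P[B_j]>0$, let $x_j$ be the
smallest solution of $F(x_j)=u+\eta_j$. Non-rejection on $\Ec\cap B_j$ forces
$Z_\Pi(x_j)\le-\eta_j$, and the same sum gives
$P[\hat p>\alpha]\le1-\alpha+r+Dh+\gamma+c\,T^{-1/2}$. Letting
$\varepsilon\downarrow(\delta^2/D)^{1/3}$ turns $r+Dh$ into
$2(D\delta)^{2/3}+D\delta$. \qed

\end{document}
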